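# Efficient estimation for single-index and partially linear single-index integrated models with an arbitrary square-integrable link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the index vector in single-index and partially linear single-index regressions on a multivariate unit root process. An estimator is constructed that converges at least at rate $n^{-3/4}$ for every nonzero square-integrable link function. The link may be discontinuous or unbounded, and no starting value is needed. If the link has one square-integrable derivative, the limit is mixed normal and attains an efficiency bound, which we also derive. Otherwise the estimator converges faster than $n^{-3/4}$. The same Wald statistic is asymptotically chi-square in both cases. The bound shows that the covariance stated by Dong, Gao and Tjøstheim (2016), under at least eight derivatives, is too small to be attained by any estimator throughout their model.

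## 1. Introduction

Nonlinear regression with integrated time series is well understood when there is one regressor or when the regression function has a known form. See Park and Phillips (1999, 2000, 2001), Wang and Phillips (2009), Duffy (2016) and Wang (2014, 2026). Less is known when several integrated regressors enter through an unknown function.

We consider the partially linear single-index model
$$
y_t=\beta_0^\top x_t+g(\theta_0^\top x_t)+e_t,\qquad t=1,\dots,n, \tag{1.1}
$$
and its special case
$$
y_t=g(\theta_0^\top x_t)+e_t,\qquad t=1,\dots,n. \tag{1.2}
$$
Here $x_t$ is an $I(1)$ process in $\mathbb R^d$ with $d\ge2$, $\|\theta_0\|=1$, and $g\in L^2(\mathbb R)$ is unknown.

These models were studied by Dong, Gao and Tjøstheim (2016), hereafter DGT, using profile least squares on a Hermite sieve. Their main theorems give a mixed normal limit at rate $n^{-3/4}$ for the normalised index estimator, and the rate $n^{-1}$ for the linear coefficient. Dong et al. (2021, 2023) later developed robust estimation for index models with known links. To our knowledge, DGT remains the strongest result for an unknown integrable link.

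Three questions motivate this paper. The first concerns the link. DGT assume $u^\ell g^{(m-\ell)}(u)\in L^2$ for $0\le\ell\le m$, and their condition on the sieve forces $m\ge8$. This excludes $e^{-|u|}$, $(1+u^2)^{-1}$ and the indicator of an interval. The second concerns localisation. An error of order $n^{-1/2}$ in $\theta$ already changes the index by order one, so a local expansion helps only after a very small neighbourhood of $\theta_0$ has been found. The third concerns efficiency. The covariance in DGT is the one that arises for a known link [compare Dong et al. (2021), Theorem 3.2], which would mean that estimating the link costs nothing.

Our findings are as follows.

1. One estimator has error $O_P(n^{-3/4})$ for every nonzero $g\in L^2(\mathbb R)$. When $g=0$ the index is not identified, so no further link in $L^2$ can be covered.
2. Let $V$ be the Brownian limit of the regressors, $L$ the local time of $\theta_0^\top V$ at zero, and $\sigma^2$ the error variance. The limit is mixed normal with conditional information
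$$
\sigma^{-2}\int\dot g^2(u)\,du\int_0^1\{V(r)-\bar V\}\{V(r)-\bar V\}^\top dL(r),\qquad \bar V=\frac1{L(1)}\int_0^1V\,dL.
$$
If $g$ has no square-integrable derivative, the error is $o_P(n^{-3/4})$. Inference does not require knowing which case holds.
3. This information is optimal. It follows that the limit law stated in DGT needs correction, although the rate $n^{-3/4}$ is confirmed.

Several ingredients have precedents. The fast rate in directions orthogonal to $\theta_0$ goes back to Park and Phillips (2000). Centring the regressors given the index is standard for independent data [Ichimura (1993)], and Li and Duan (1989) recover a direction with a misspecified link. Locally our model resembles the estimation of shifts of an unknown curve, for which weighted series estimates are used by Dalalyan, Golubev and Tsybakov (2006), Gamboa, Loubes and Maza (2007) and Vimond (2010). Our main technical tool, Lemma A.4, builds on the Fourier approach to local time and zero energy functionals of Jeganathan (2004) and Wang and Phillips (2011).

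Section 2 describes the estimators and assumptions, Section 3 their asymptotic theory, and Section 4 the efficiency bound. Section 5 concludes. Lemmas are proved in Appendix A and the main results in Appendix B.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p(\mathbb R)$ norm, $\dot f$ for a derivative, $\phi$ for the standard normal density and $A^+$ for the Moore–Penrose inverse. The space $H^1$ consists of the functions in $L^2$ with a weak derivative in $L^2$. Positive constants $c,C$ may change from line to line.

## 2. Estimation procedure and assumptions

Let $\mathscr H_0,\mathscr H_1,\dots$ be the orthonormal Hermite functions. Let $p_0,p_1,\dots$ be obtained from $\dot{\mathscr H}_0,\dot{\mathscr H}_1,\dots$ by Gram–Schmidt orthonormalisation in $L^2$, so that $\int p_j=0$. The integer $K=K_n$ is a truncation parameter. Sums over $t$ run from $1$ to $n$ unless indicated otherwise.

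### 2.1. Estimation procedure for single-index models

Set $Y_t=y_t$ and $\hat\sigma^2=n^{-1}\sum_tY_t^2$.

*Step 1: pilot direction.* Fit one shifted Gaussian curve. That is, let $(\tilde\theta,\tilde a)$ be a measurable maximiser of
$$
\frac{|\sum_tY_t\,\phi(\theta^\top x_t-a)|}{\{\sqrt n+\sum_t\phi^2(\theta^\top x_t-a)\}^{1/2}}\qquad\text{over }\|\theta\|=1,\ |a|\le n. \tag{2.1}
$$
Put $\tilde u_t=\tilde\theta^\top x_t$, $\hat N=\sum_t\phi(\tilde u_t)$, $\tilde P=I_d-\tilde\theta\tilde\theta^\top$ and
$$
\bar x=\hat N^{-1}\sum_t\phi(\tilde u_t)x_t,\qquad \hat M=\sum_t\phi(\tilde u_t)\,\tilde P(x_t-\bar x)(x_t-\bar x)^\top\tilde P.
$$

*Step 2: link.* Let $Y_t^*$ be $Y_t$ clipped to $[-n^{1/6},n^{1/6}]$, and let $\varpi(u)=(1+u^2)^{-4}$. Define a series estimate and a measure of its lack of fit by
$$
\hat g=\sum_{j<K}\hat c_j\mathscr H_j,\quad \hat c_j=\frac1{\hat N}\sum_tY_t^*\mathscr H_j(\tilde u_t),\quad
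\hat\Delta=\frac1{\hat N}\sum_t\varpi(\tilde u_t)\big[\{Y_t^*-\hat g(\tilde u_t)\}^2-\hat\sigma^2\big].
$$

*Step 3: instrument.* Put $\hat\kappa=K^{-1}+\max(\hat\Delta,0)^{1/10}$ and $\hat b_j=-\hat N^{-1}\sum_tY_t^*\dot p_j(\tilde u_t)$. Define
$$
\hat\psi=\sum_{j<K}(1-j\hat\kappa)_+\hat b_jp_j,\qquad \hat J_i=\sum_{j<K}(1-j\hat\kappa)_+^i\,\hat b_j^2\quad(i=1,2).
$$
The function $\hat\psi$ estimates $\dot g$ when $g\in H^1$. It is smoothed more heavily when $\hat g$ fits poorly.

*Step 4: index.* Let
$$
\Psi(\theta)=\sum_t\hat\psi(\theta^\top x_t)\{Y_t^*-\hat g(\theta^\top x_t)\}(x_t-\bar x).
$$
Starting from $\theta^{(0)}=\tilde\theta$, compute
$$
\theta^{(i+1)}=\theta^{(i)}+(\hat J_1\hat M)^+\Psi(\theta^{(i)}),\qquad \hat\theta_n=\theta^{(K)}/\|\theta^{(K)}\|. \tag{2.2}
$$

The pairs $(\theta_0,g)$ and $(-\theta_0,g(-\,\cdot))$ describe the same model. Each $\mathscr H_j$ and $p_j$ is even or odd, so reversing the sign of $\tilde\theta$ reverses that of $\hat\theta_n$ and reflects $\hat g$. We state results for the sign with $\tilde\theta^\top\theta_0\ge0$. If $\theta_0$ lies in a specified open hemisphere, choosing $\tilde\theta$ in that hemisphere gives this sign with probability tending to one.

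### 2.2. Estimation procedure for partially linear single-index models

Let $\tilde\beta$ be the least squares coefficient of $y_t$ on $x_t$. Apply Section 2.1 with $Y_t=y_t-\tilde\beta^\top x_t$. Then re-estimate the linear part, downweighting observations whose index is small:
$$
\hat\beta_n=\Big(\sum_t\omega_tx_tx_t^\top\Big)^{+}\sum_t\omega_tx_ty_t,\qquad \omega_t=1-\exp(-\tilde u_t^2/K^2). \tag{2.3}
$$

### 2.3. Assumptions

**Assumption A.**

(a) The vectors $\varepsilon_j\in\mathbb R^d$, $j\in\mathbb Z$, are i.i.d. with mean zero and finite positive definite covariance. Their characteristic function $\Phi$ belongs to $L^q(\mathbb R^d)$ for some integer $q\ge1$.

(b) We have $x_t=x_{t-1}+v_t$ and $v_t=\sum_{j\ge0}\rho_j\varepsilon_{t-j}$, where $\sum_j\|\rho_j\|<\infty$ and $\rho=\sum_j\rho_j$ is invertible.

(c) There is a filtration $(\mathcal F_t)_{t\ge-1}$ such that $x_0$ and $\{\varepsilon_j:j\le0\}$ are $\mathcal F_{-1}$-measurable. For $t\ge0$, $\varepsilon_{t+1}$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The errors are adapted, with
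$$E(e_t|\mathcal F_{t-1})=0,\qquad E(e_t^2|\mathcal F_{t-1})=\sigma^2>0,\qquad E(e_t^4|\mathcal F_{t-1})\le C.$$

(d) The process $n^{-1/2}\sum_{t\le nr}(e_t,v_t)$, $r\in[0,1]$, converges in distribution to a Brownian motion $(U,V)$.

**Remark 2.1.** This is the framework of DGT with weaker moment and integrability requirements in (a). Part (c) makes explicit that future innovations are independent of the past, and takes the fourth moment bound to be nonrandom. The error $e_t$ may be correlated with $\varepsilon_{t+1}$.

**Assumption B.** (a) The link $g:\mathbb R\to\mathbb R$ is a Borel function with $0<\|g\|_2<\infty$. (b) $K\to\infty$ and $\log K=o(\log n)$.

**Remark 2.2.** The choice $K=\lceil\log n\rceil$ works for every link.

## 3. Asymptotic theory

### 3.1. Asymptotic theory for single-index models

Define
$$
L(r)=\lim_{\delta\downarrow0}\frac1{2\delta}\int_0^r1\{|\theta_0^\top V(s)|\le\delta\}\,ds,\qquad M=\int_0^1(V-\bar V)(V-\bar V)^\top dL,
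$$
with $\bar V=L(1)^{-1}\int_0^1V\,dL$. By Lemma A.3, the range of $M$ is almost surely $\theta_0^\perp$. Set $J(g)=\|\dot g\|_2^2$ if $g\in H^1$, and $J(g)=\infty$ otherwise. Assumption B implies $J(g)>0$. Let $W\sim N(0,I_d)$ be independent of $(U,V)$.

**Theorem 3.1.** *In model (1.2), under Assumptions A and B,*
$$
n^{3/4}(\hat\theta_n-\theta_0)\to_D\xi:=\sigma J(g)^{-1/2}(M^+)^{1/2}W, \tag{3.1}
$$
*where $\xi=0$ if $J(g)=\infty$. Whether or not $J(g)$ is finite, $\|\hat g-g\|_2\to_P0$ and*
$$
\frac{\hat J_1^2}{\hat\sigma^2\hat J_2}\,(\hat\theta_n-\theta_0)^\top\hat M(\hat\theta_n-\theta_0)\to_D\chi^2_{d-1}. \tag{3.2}
$$

Since $1-\theta_0^\top\hat\theta_n=\|\hat\theta_n-\theta_0\|^2/2$, the coordinate along $\theta_0$ converges faster still.

**Corollary 3.1.** *Under the same conditions, $n^{3/2}(1-\theta_0^\top\hat\theta_n)\to_D\|\xi\|^2/2$.*

**Remark 3.1.** Smoothness can be dispensed with for the following reason. About $\sqrt n$ observations have a bounded index. Among them, the index is asymptotically spread according to Lebesgue measure, whatever the value of $x_t/\sqrt n$. Changing $\theta_0$ by $h/\sqrt n$ translates the index by $h^\top x_t/\sqrt n$. As Lebesgue measure is translation invariant, all derivatives can be placed on the instrument rather than on $g$.

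### 3.2. Asymptotic theory for partially linear single-index models

**Theorem 3.2.** *In model (1.1), under Assumptions A and B, the conclusions of Theorem 3.1 and Corollary 3.1 hold for the estimators of Section 2.2. If also $g\in L^1(\mathbb R)$, then jointly with (3.1),*
$$
n(\hat\beta_n-\beta_0)\to_D\Big(\int_0^1VV^\top dr\Big)^{-1}\int_0^1V\,dU. \tag{3.3}
$$

The limit (3.3) is the one given by DGT. Every link allowed there belongs to $H^1\cap L^1$.

## 4. The efficiency bound

Fix a regressor process as in Assumption A, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of it. Fix $\beta_0$, a continuous nonzero $g\in H^1$, and an open hemisphere $\Theta$. Let $E_{\theta,a}$ refer to the submodel
$$
y_t=\beta_0^\top x_t+g(\theta^\top x_t-a)+e_t,\qquad(\theta,a)\in\Theta\times\mathbb R. \tag{4.1}
$$
Let $\ell\ge0$ be a bounded, uniformly continuous loss on $\mathbb R^d$ with convex symmetric sublevel sets. For estimators $T_n$, put $R_n(\theta,a)=E_{\theta,a}\ell\{n^{3/4}(T_n-\theta)\}$. Let $R^*(\theta)=E\ell(\xi)$, with $\xi$ as in (3.1) for $\theta_0=\theta$.

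**Theorem 4.1.** *For any estimators $T_n$ and every $(\theta_0,a_0)\in\Theta\times\mathbb R$,*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{n^{3/4}\|\theta-\theta_0\|+n^{1/4}|a-a_0|\le c}R_n(\theta,a)\ge R^*(\theta_0). \tag{4.2}
$$
*Moreover,*
$$
\limsup_{n\to\infty}R_n(\theta,a)\ge R^*(\theta)\quad\text{for almost every }(\theta,a). \tag{4.3}
$$
*Equality holds in both statements for $T_n=\hat\theta_n$.*

Thus an entirely unknown link costs exactly as much as a link known up to translation.

To compare with DGT, let $(\theta_0,Q_2)$ be an orthogonal matrix and take $\sigma=1$. Their Theorem 3.2 states that the normalised estimator, centred and multiplied by $n^{3/4}$, has the mixed normal limit $\mathbf{MN}(0,Q_2\rho_{22}Q_2^\top)$. Substituting their matrix $R$ into their equation (3.8) gives
$$
\rho_{22}^{-1}=J(g)\,Q_2^\top\{M+(1-\varrho^2)L(1)\bar V\bar V^\top\}Q_2,\qquad
\varrho^2=\frac{(\int u\dot g^2)^2}{\int\dot g^2\int u^2\dot g^2}<1. \tag{4.4}
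$$

**Corollary 4.1.** *In (4.1), let $g=\phi$ and $\sigma=1$, and let $x_t$ be a standard Gaussian random walk. For any estimators $T_n$, the set of $(\theta,a)$ at which $n^{3/4}(T_n-\theta)$ converges to the corresponding law $\mathbf{MN}(0,Q_2\rho_{22}Q_2^\top)$ has measure zero.*

**Remark 4.1.** All these models satisfy the assumptions of DGT. Their limit (3.10) therefore cannot hold as stated, and neither can their (3.6) and (3.19), which imply it. The matrix $\rho_{22}$ accounts for an unknown dilation of the link, but not for an unknown translation.

## 5. Conclusions

In both integrated models, the index can be estimated at rate $n^{-3/4}$ or faster, with chi-square inference, whenever the link is a nonzero element of $L^2$. One weak derivative separates the regular case, where the estimator is efficient, from the case of faster convergence.

The results are for a fixed link, and efficiency refers to Assumption A, within which Gaussian errors are least favourable. We have not determined the best rate outside $H^1$ or the limit law of the profile estimator of DGT. The tuning constants were chosen to simplify the proofs, and finite sample performance has not been examined.

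## Appendix A: Lemmas

Assumptions A and B are in force. Write
$$
u_t=\theta_0^\top x_t,\qquad w_t=x_t/\sqrt n,\qquad \mathbb S_n[X_t]=n^{-1/2}\sum_tX_t.
$$
For $\theta=\theta_0+h/\sqrt n$ we have $\theta^\top x_t=u_t+h^\top w_t$. Let $\nu_n$ be the measure placing mass $n^{-1/2}\phi(u_t)$ at $w_t$ for each $t\le n$. Put
$$
L_n=\nu_n(\mathbb R^d),\qquad\bar w=L_n^{-1}\int w\,d\nu_n,\qquad M_n=\int(w-\bar w)(w-\bar w)^\top d\nu_n.
$$
Assumption A gives $\max_t\|w_t\|=O_P(1)$.

**Lemma A.1.** *There is an integer $m_0$ such that $\theta^\top x_t$ has a density bounded by $Ct^{-1/2}$ whenever $t\ge m_0$ and $1/2\le\|\theta\|\le2$. Hence*
$$E\,n^{-1/2}\sum_{t=m_0}^n|f(\theta^\top x_t)|\le C\|f\|_1.$$

*Proof.* The function $\Phi$ is Lipschitz and in $L^q$, so it vanishes at infinity. Therefore $|\Phi(\zeta)|<1$ for $\zeta\ne0$. With the expansion at zero, this gives $|\Phi(\zeta)|\le\exp\{-c(\|\zeta\|^2\wedge1)\}$.

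By the Lipschitz property, $|\Phi|\ge|\Phi(\zeta)|/2$ on a ball of radius $c|\Phi(\zeta)|$ about $\zeta$. Integrating over sections orthogonal to an affine line $\Lambda$ gives $\int_\Lambda|\Phi|^{q+d-1}\le C\int_{\mathbb R^d}|\Phi|^q$. Splitting at $\|\zeta\|=1$, we obtain, uniformly in $\Lambda$,
$$
\int_\Lambda(\|\zeta\|\wedge1)^i|\Phi(\zeta)|^m\le Cm^{-(1+i)/2},\qquad m\ge q+d,\quad i=0,1,2. \tag{A.1}
$$

Put $A_k=\sum_{j\le k}\rho_j$. Choose $k_0$ so that the singular values of $A_k$, $k\ge k_0$, are bounded away from zero, and set $m_0=2(k_0+q+d)$. We have
$$
x_t=x_t^0+\sum_{j=1}^tA_{t-j}\varepsilon_j, \tag{A.2}
$$
where $x_t^0$ is $\mathcal F_{-1}$-measurable. Hence $|Ee^{\mathrm i\lambda\theta^\top x_t}|\le\prod_{k=k_0}^{t-1}|\Phi(\lambda A_k^\top\theta)|$. By the arithmetic–geometric mean inequality and (A.1), the integral of this product in $\lambda$ is at most $Ct^{-1/2}$. Fourier inversion completes the proof. ∎

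**Lemma A.2.** *Let $f$ be complex valued, with $\int f=0$ and $\|f\|_\circ:=\|f\|_2+\int(1+|u|)|f(u)|\,du<\infty$. For all $\tau\in\mathbb R^d$,*
$$
E\Big|\sum_{t=m_0}^nf(u_t)e^{\mathrm i\tau^\top w_t}\Big|^2\le C(1+\|\tau\|)^2\sqrt n\,\|f\|_\circ^2.
$$

*Proof.* Denote the summands by $X_t$. By Lemma A.1 and the Cauchy–Schwarz inequality, pairs with $|t-s|<m_0$ contribute at most $C\sqrt n\|f\|_2^2$.

Let $s\ge m_0$ and $l=t-s\ge m_0$. Write $\xi_\lambda=\lambda\theta_0+\tau/\sqrt n$ and $\langle\lambda\rangle=|\lambda|\wedge1$. By (A.2), $|E\exp(\mathrm i\xi_\mu^\top x_t-\mathrm i\xi_\lambda^\top x_s)|\le\Pi_1\Pi_2$, where
$$
\Pi_1=\prod_{k=k_0}^{l-1}|\Phi(A_k^\top\xi_\mu)|,\qquad \Pi_2=\prod_{k=k_0}^{s-1}|\Phi(A_{k+l}^\top\xi_\mu-A_k^\top\xi_\lambda)|.
$$
If $\zeta$ is the argument of a factor of $\Pi_1$, then $|\mu|\le C\|\zeta\|+\|\tau\|/\sqrt n$. If it is the argument of a factor of $\Pi_2$, then $|\lambda|\le C(\|\zeta\|+|\mu|+\|\tau\|/\sqrt n)$. The arithmetic–geometric mean inequality and (A.1) therefore give, for $i=0,1,2$,
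$$
\begin{gathered}
\int\langle\mu\rangle^i\Pi_1\,d\mu\le C(1+\|\tau\|)^il^{-(1+i)/2},\qquad\int\Pi_2\,d\lambda\le Cs^{-1/2},\\
\int\langle\lambda\rangle\Pi_2\,d\lambda\le Cs^{-1/2}\{(1+\|\tau\|)s^{-1/2}+\langle\mu\rangle\}.
\end{gathered} \tag{A.3}
$$
In particular, $\Pi_1\Pi_2$ is integrable. Apply Fourier inversion to the law of $(u_t,u_s)$ weighted by $e^{\mathrm i\tau^\top(w_t-w_s)}$. With $f^\wedge$ the Fourier transform of $f$, this yields
$$
|EX_t\bar X_s|\le\iint|f^\wedge(\mu)f^\wedge(\lambda)|\,\Pi_1\Pi_2\,d\lambda\,d\mu. \tag{A.4}
$$
Since $|f^\wedge(\lambda)|\le\|f\|_\circ\langle\lambda\rangle$, the right side is at most
$$C(1+\|\tau\|)^2\|f\|_\circ^2(s^{-1}l^{-1}+s^{-1/2}l^{-3/2}).$$
Summing over $s,l\le n$ proves the lemma. ∎

A *slab of half-width $\delta$* is a set $\{w:|\gamma^\top w-b|\le\delta\}$, where $b\in\mathbb R$ and $\gamma$ is a unit vector orthogonal to $\theta_0$. Let $\nu$ be the image of $dL$ under $V$, and put $N_n(r)=n^{-1/2}\sum_{t\le nr}(e_t,\rho\varepsilon_{t+1})$.

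**Lemma A.3.**

1. *Jointly, $(N_n,w_{\lfloor n\cdot\rfloor},\nu_n,L_n,\bar w,M_n)\to_D((U,V),V,\nu,L(1),\bar V,M)$.*
2. *Almost surely, $L(1)>0$ and $M$ has range $\theta_0^\perp$.*
3. *If $\delta_n\to0$, the supremum of the $\nu_n$-masses of slabs of half-width $\delta_n$ is $o_P(1)$.*

*Proof.* For each $k$, the variable $n^{-1/2}\max_t\|\sum_{j\le t}(\varepsilon_{j-k}-\varepsilon_{j+1})\|$ tends to zero in probability. By Doob's inequality it is bounded in $L^2$, uniformly in $k$ and $n$. As $\sum\|\rho_k\|<\infty$, Assumption A(d) gives the convergence of the first two components.

Let $\phi_b(u)=b^{-1}\phi(u/b)$. Take $f=\phi-\phi_b$ with $b=\delta\sqrt n\ge1$, so that $|f^\wedge(\lambda)|\le\min(1,b\langle\lambda\rangle)$. For $\tau=0$, (A.3) bounds (A.4) by
$$Cs^{-1/2}\min(l^{-1/2},bl^{-1})\le Cb^{1/2}s^{-1/2}l^{-3/4}.$$
Hence $L_n(r)=n^{-1/2}\sum_{t\le nr}\phi(u_t)$ satisfies
$$
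E\Big|L_n(r)-n^{-1}\sum_{t\le nr}\phi_\delta(u_t/\sqrt n)\Big|^2\le C(\delta^{1/2}+n^{-1/2}).
$$
Let $n\to\infty$ and then $\delta\to0$. This gives finite-dimensional convergence of $L_n(\cdot)$ to $L$, jointly with the first two components. The convergence is functional because $L_n(\cdot)$ is increasing and $L$ is continuous. In a Skorokhod representation these processes converge uniformly. Then $\nu_n\to\nu$ weakly, with supports in a common bounded set, and part 1 follows.

Positivity of $L(1)$ is classical. Write $V=b_0\,\theta_0^\top V+V^\perp$, where $b_0\in\mathbb R^d$ and $V^\perp$ is a nondegenerate Brownian motion in $\theta_0^\perp$ independent of $\theta_0^\top V$. On the support of $dL$ we have $V=V^\perp$. At any $d$ distinct times, the values of $V^\perp$ are almost surely affinely independent. Since $dL$ is atomless and independent of $V^\perp$, Fubini's theorem shows that, almost surely, $\nu^{\otimes d}$ gives no mass to affinely dependent tuples. On this event $\nu$ charges no proper affine subspace of $\theta_0^\perp$, which proves part 2.

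If part 3 failed along a path of the Skorokhod representation, there would be slabs of mass at least $\eta>0$ whose parameters converge along a subsequence to some $(\gamma,b)$. The portmanteau theorem would give $\nu\{\gamma^\top w=b\}\ge\eta$, a contradiction. ∎

For smooth functions $F(u,w)$ and $f(u)$, define
$$
\|F\|_\star=\max_{|\alpha|\le d+3}\sup_{u,w}(1+u^2)^3e^{-\|w\|}|\partial^\alpha F|,\qquad |f|_\star=\max_{j\le d+5}\sup_u(1+u^2)^3|f^{(j)}|.
$$
Then $|f_1f_2|_\star\le C|f_1|_\star|f_2|_\star$. Suppose $\|h\|+|a|\le H$ and $i\in\{0,1\}$, and let $\pi$ be a polynomial of degree at most two with coefficients bounded by $H$. The inequality $1+u^2\le2\{1+(u+z)^2\}(1+z^2)$ and the mean value theorem give
$$
\begin{aligned}
\|f^{(i)}(u+h^\top w-a)\pi(w)\|_\star&\le C_H|f|_\star,\\
\|\{f^{(i)}(u+h^\top w)-f^{(i)}(u)\}\pi(w)\|_\star&\le C_H\|h\|\,|f|_\star.
\end{aligned} \tag{A.5}
$$
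The next lemma is uniform in $F$, so it applies to functions $F$ that depend on the data.

**Lemma A.4.** *Let $c_n>0$ be constants.*

1. *Let $f_n$ be nonrandom Borel functions with $\|f_n/(1+u^2)\|_2\le c_n$ and $\max_{t<m_0}|f_n(u_t)|=O_P(n^{1/4}c_n)$. Then*
$$
\sup_{\|F\|_\star\le1}\Big|\mathbb S_n[f_n(u_t)F(u_t,w_t)]-\iint f_n(u)F(u,w)\,du\,\nu_n(dw)\Big|=O_P(n^{-1/4}c_n).
$$
2. *If $X_{nt}$ are $\mathcal F_t$-martingale differences with conditional variances at most $c_n^2$, then*
$$\sup_{\|F\|_\star\le1}|\mathbb S_n[X_{nt}F(u_t,w_t)]|=O_P(n^{-1/4}c_n).$$

*Proof.* It suffices to work on $\{\max_t\|w_t\|\le R\}$ for fixed $R$. Multiply $(1+u^2)^2F$ by a smooth compactly supported function of $w$ that equals one for $\|w\|\le R$. The derivatives of the product up to order $d+3$ have integrals bounded by $C_R$ in absolute value. Thus, for $\|w\|\le R$,
$$
F(u,w)=\iint B_F(\lambda,\tau)\frac{e^{\mathrm i\lambda u+\mathrm i\tau^\top w}}{(1+u^2)^2}\,d\lambda\,d\tau,\qquad |B_F|\le B:=C_R(1+|\lambda|+\|\tau\|)^{-d-3}.
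$$

For part 1, put $k_\lambda(u)=f_n(u)e^{\mathrm i\lambda u}(1+u^2)^{-2}$ and $k_\lambda^0=k_\lambda-\phi\int k_\lambda$. Then $\int k^0_\lambda=0$, and $\|k^0_\lambda\|_\circ\le Cc_n$ by the Cauchy–Schwarz inequality. The terms with $t<m_0$ contribute $O_P(n^{-1/4}c_n)$ to the supremum. The others contribute at most
$$
\iint B(\lambda,\tau)\Big|n^{-1/2}\sum_{t\ge m_0}k^0_\lambda(u_t)e^{\mathrm i\tau^\top w_t}\Big|\,d\lambda\,d\tau.
$$
By Lemma A.2 this has expectation at most $C_Rn^{-1/4}c_n$, since $(1+\|\tau\|)B$ is integrable.

Part 2 follows from the same representation. Indeed, $x_t$ is $\mathcal F_{t-1}$-measurable, so orthogonality and Lemma A.1 give
$$E\big|\mathbb S_n[X_{nt}(1+u_t^2)^{-2}e^{\mathrm i\lambda u_t+\mathrm i\tau^\top w_t}]\big|^2\le Cn^{-1/2}c_n^2.\qquad∎$$

The following limit theorem is of the type established by Wang (2014). We give a direct proof of the version needed here.

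**Lemma A.5.** *Let $f_n$ be real and nonrandom, with $\|f_n\|_2=1$ and $|f_n|_\star\le n^{o(1)}$. Jointly with Lemma A.3(1),*
$$n^{1/4}\mathbb S_n[f_n(u_t)(w_t-\bar w)e_t]\to_D\sigma M^{1/2}W.$$

*Proof.* We first record an elementary fact. Let $D_t$ be a martingale difference array with conditional variances $s_t^2$ and $\sum s_t^2\le C$, satisfying the conditional Lindeberg condition in probability. Telescoping and bounded convergence give
$$
\Big|E\exp\Big(\mathrm i\sum D_t+\tfrac12\sum s_t^2\Big)-1\Big|\le CE\sum\{E(D_t^2\wedge|D_t|^3\mid\mathcal F_{t-1})+s_t^4\}\to0. \tag{A.6}
$$

Fix an affine function $\pi$, and let $X_t=n^{-1/4}f_n(u_t)\pi(w_t)e_t$. By Lemma A.4, the sum of the conditional variances is $\sigma^2\int\pi^2d\nu_n+o_P(1)$, which converges to $B=\sigma^2\int\pi^2d\nu$. By Lemma A.1, the conditional fourth moments sum to $O_P(n^{-1/2}|f_n|_\star^4)$. The absolute conditional covariances with the increments of $N_n$ sum to $O_P(n^{-1/4}|f_n|_\star)$. Both tend to zero.

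The martingale $N_n$ satisfies the Lindeberg condition and converges to the Brownian motion $N=(U,V)$. For such arrays, the predictable covariation converges in probability to that of $N$ [Jacod and Shiryaev (2003), Theorem VIII.3.33].

Stop $\sum X_t$ just before its cumulative conditional variance exceeds a constant $b$. Let $X^{(b)}$ and $B^{(b)}\le b$ be the stopped sum and variance, and put $Z_n=\exp(\mathrm iX^{(b)}+B^{(b)}/2)$. For a nonrandom step function $\alpha$, apply (A.6) to the increments of $X^{(b)}+\int\alpha^\top dN_n$. This gives
$$E\big[Z_ne^{\mathrm i\int\alpha^\top dN_n}\big]\to Ee^{\mathrm i\int\alpha^\top dN}.$$
Consequently every limit point $(N,X,Z)$ of the tight sequence $(N_n,\sum X_t,Z_n)$ satisfies $E(Z|N)=1$.

The variable $B$ is a function of $N$, and $Z=e^{\mathrm iX+B/2}$ on $\{B<b\}$. Since $b$ is arbitrary, $E(e^{\mathrm iX}|N)=e^{-B/2}$. As $\pi$ is arbitrary, $n^{1/4}\mathbb S_n[f_n(u_t)(1,w_t^\top)^\top e_t]$ has a limit that is centred normal given $N$, with covariance $\sigma^2\int(1,w^\top)^\top(1,w^\top)\,d\nu$. Subtracting $\bar w$ times the first coordinate from the others proves the lemma. ∎

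**Lemma A.6.**

1. *If $f$ is in the span of $\mathscr H_0,\dots,\mathscr H_{k-1}$, then*
$$\|\dot f\|_2\le\sqrt{2k}\|f\|_2,\qquad |f|_\star\le Ck^C\|f\|_2,\qquad \|(1+u^2)^4f\|_\infty\le Ck^{9/2}\|f\|_2.$$
2. *The $p_j$ form an orthonormal basis of $L^2$, and $b_j=-\int g\dot p_j$ satisfies $\sum_jb_j^2=J(g)$.*

*Proof.* By the Hermite recurrences, $uf$ and $\dot f$ lie in the span of $\mathscr H_0,\dots,\mathscr H_k$ and have norm at most $\sqrt{2k}\|f\|_2$. Iteration and the inequality $\|f\|_\infty\le\|f\|_2+\|\dot f\|_2$ give part 1.

The Hermite functions span a dense subspace of the Schwartz space. So a tempered distribution annihilating every $p_j$ has zero derivative and is constant. This proves completeness, and part 2 for $g\in H^1$ follows by Parseval's identity. Conversely, suppose $\sum b_j^2<\infty$, and let $f=\sum b_jp_j$. The distribution $\dot g-f$ is constant. Its Fourier transform is a locally integrable function, so the constant is zero and $g\in H^1$. ∎

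From now on the two models are treated together. Write $Y_t=g(u_t)+e_t+z_t$ with $z_t=\eta_n^\top w_t$. Here $\eta_n=0$ in (1.2), and $\eta_n=\sqrt n(\beta_0-\tilde\beta)$ in (1.1). Let $g_n$ be $g$ clipped to $[-n^{1/6},n^{1/6}]$, and define $\zeta_t$ by
$$
Y_t^*=g_n(u_t)+e_t+z_t+\zeta_t. \tag{A.7}
$$
Put $\mu_0=1$, $\mu_1=g_n$ and $\mu_2=g_n^2+\sigma^2$.

**Lemma A.7.** *We have $\eta_n=o_P(n^{-1/4})$, $\hat\sigma^2-\sigma^2=O_P(n^{-1/4})$ and*
$$\mathbb S_n[(1+u_t^2)^{-1}(|\zeta_t|+\zeta_t^2)]=O_P(n^{-1/3}).$$
*Moreover,*
$$
\sup_{\|F\|_\star\le1}\Big|\mathbb S_n[(Y_t^*)^jF(u_t,w_t)]-\iint\mu_jF\,du\,d\nu_n\Big|=\begin{cases}O_P(n^{-1/4}),&j=0,1,\\O_P(n^{-1/12}),&j=2.\end{cases} \tag{A.8}
$$
*The case $j=1$ also holds with $(Y_t,g)$ in place of $(Y_t^*,g_n)$.*

*Proof.* For bounded compactly supported $g^0$,
$$
n^{-1}\sum_t|g(u_t)|\le O_P(n^{-1/2})+n^{-1/4}\{\mathbb S_n[(g-g^0)^2(u_t)]\}^{1/2}.
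$$
Taking $\|g-g^0\|_2$ small and using Lemma A.1 shows that the left side is $o_P(n^{-1/4})$.

The convergence theorem for stochastic integrals with adapted integrands and martingale integrators of bounded variance [Kurtz and Protter (1991), Theorem 2.2] gives, jointly with $N_n$,
$$
\Big(n^{-1}\sum_tw_tw_t^\top,\ \mathbb S_n[w_te_t]\Big)\to_D\Big(\int_0^1VV^\top dr,\ \int_0^1V\,dU\Big). \tag{A.9}
$$
The first limit is almost surely invertible, so the least squares formula yields the bound on $\eta_n$. Next, $n^{-1}\sum(Y_t-e_t)^2=O_P(n^{-1/2})$ and $n^{-1}\sum e_t^2=\sigma^2+O_P(n^{-1/2})$. These give the bound on $\hat\sigma^2$.

Let $T=n^{1/6}\ge3$. Clipping is increasing and 1-Lipschitz. Hence, when $\max|z_t|\le1$,
$$
|\zeta_t|\le(|e_t|+1)\,1\{\max(|g(u_t)|,|e_t|)>T/3\}.
$$
The conditional expectations given $\mathcal F_{t-1}$ of this bound and of its square are at most $CT^{-2}\{1+g^2(u_t)\}$. Lemma A.1 gives the assertion about $\zeta_t$.

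For $j=0,1$ and for $Y_t$, (A.8) now follows from (A.7) and Lemma A.4. For $j=2$, write
$$(g_n+e_t)^2=\mu_2+2g_ne_t+(e_t^2-\sigma^2)$$
and use both parts of Lemma A.4 with $c_n=CT$. By the Cauchy–Schwarz inequality, the terms involving $z_t+\zeta_t$ contribute $O_P(n^{-1/6})$. ∎

**Lemma A.8.** *Let $\tilde h=\sqrt n(\tilde\theta-\theta_0)$. There is $\epsilon_1\in(0,1/4)$, depending on $g$, such that $P(\|\tilde h\|\le n^{-\epsilon_1})\to1$.*

*Proof.* The criterion (2.1) equals $n^{1/4}\Gamma(\theta,a;Y)$, where
$$
\Gamma(\theta,a;X)=\frac{|\mathbb S_n[X_t\phi_t]|}{(1+\mathbb S_n[\phi_t^2])^{1/2}},\qquad\phi_t=\phi(\theta^\top x_t-a).
$$
This is a seminorm in $X$, bounded by $(\mathbb S_n[X_t^2])^{1/2}$. We restrict attention to $\theta^\top\theta_0\ge0$ and write $h=\sqrt n(\theta-\theta_0)$.

*Step 1: the noise.* Let $e_t'$ be $e_t1\{|e_t|\le n^{1/3}\}$ minus its conditional mean. With probability tending to one, $\max|e_t-e_t'|\le C/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes
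$$\exp\Big(\pm n^{-1/3}\sum_{t\le k}\phi_te_t'-n^{-2/3}\sigma^2\sum_{t\le k}\phi_t^2\Big)$$
are supermartingales. As $\mathbb S_n[\phi_t^2]\le\sqrt n$, for fixed $(\theta,a)$ we get
$$
\Gamma(\theta,a;e')\le\sigma^2n^{-1/12}+n^{-1/6}\log^2n
$$
with probability at least $1-2e^{-\log^2n}$. On $\{\max\|x_t\|\le n\}$, the left side is Lipschitz in $(\theta,a)$ with constant $n^C$. A union bound over a grid of polynomial size gives $\sup\Gamma(\theta,a;e)=o_P(1)$. Lemma A.7 gives $\sup\Gamma(\theta,a;z)=o_P(1)$.

*Step 2: distant parameters.* Let $H_n\to\infty$ be arbitrary. We claim that
$$
\sup_{\|h\|+|a|\ge H_n}\Gamma(\theta,a;Y)=o_P(1). \tag{A.10}
$$
By Step 1, the seminorm bound and Lemma A.1, it suffices to treat $X_t=g^0(u_t)$ with $g^0$ bounded and supported in some $[-B,B]$. Then $\Gamma\le C\mathbb S_n[\phi(u_t)1\{|u_t|\le B\}\phi_t]$.

Suppose $\|h\|\ge H_n^{1/2}$. Write $\theta=\alpha\theta_0+s\gamma$, where $\gamma\perp\theta_0$ is a unit vector, $0\le\alpha\le1$ and $\sqrt n\,s\ge\|h\|/\sqrt2$. The conditions $|u_t|\le B$ and $|\theta^\top x_t-a|\le H_n^{1/4}$ place $w_t$ in a slab of half-width $CH_n^{-1/4}$. By Lemma A.3, $\Gamma\le o_P(1)+C\phi(H_n^{1/4})L_n$ uniformly.

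If instead $\|h\|<H_n^{1/2}$, then $|a|\ge H_n/2$ for large $n$. With probability tending to one, $|u_t|\le B$ implies $|\theta^\top x_t|\le H_n/4$ for all such $h$ and all $t$. Thus $\Gamma\le C\phi(H_n/4)L_n$. This proves (A.10).

*Step 3: nearby parameters.* The convolution $G=\phi*g$ is real analytic and vanishes at infinity. It is not identically zero, because the Fourier transform of $\phi$ has no zeros. Hence $G^*=\max|G|>0$ is attained on a finite set $\mathcal A$, and for some integer $m\ge1$,
$$
G^*-|G(z)|\ge c\{\operatorname{dist}(z,\mathcal A)\wedge1\}^m,\qquad z\in\mathbb R. \tag{A.11}
$$
By (A.5) and Lemma A.7, uniformly for bounded $(h,a)$,
$$
\Gamma(\theta,a;Y)=\frac{|\int G(a-h^\top w)\,\nu_n(dw)|}{(1+L_n\|\phi\|_2^2)^{1/2}}+O_P(n^{-1/4}).
$$
At $h=0$ and $a\in\mathcal A$, this has an almost surely positive limit in distribution. So (A.10) implies $(\tilde h,\tilde a)=O_P(1)$. Comparing the criterion at the two points then gives
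$$
\int\{G^*-|G(\tilde a-\tilde h^\top w)|\}\,\nu_n(dw)=O_P(n^{-1/4}).
$$

Put $\delta_n=n^{-1/(5m)}$. By (A.11), all but $o_P(1)$ of the mass of $\nu_n$ lies where $\operatorname{dist}(\tilde a-\tilde h^\top w,\mathcal A)\le\delta_n$. Also $\theta_0^\top\tilde h=-\|\tilde h\|^2/(2\sqrt n)=O_P(n^{-1/2})$. If the component of $\tilde h$ orthogonal to $\theta_0$ has norm at least $\delta_n^{1/2}$, this mass therefore lies in $|\mathcal A|$ slabs of half-width $2\delta_n^{1/2}$, outside an event of vanishing probability. By parts 1–3 of Lemma A.3, that has probability tending to zero. Any positive $\epsilon_1<1/(10m)$ will do. ∎

## Appendix B: Proofs of the main results

**Proof of Theorems 3.1 and 3.2.** Write $A\approx B$ if $A-B=O_P(n^{-\epsilon})$ for some $\epsilon>0$. By Assumption B(b), this relation is preserved under multiplication by $O_P(K^C)$ factors.

By (A.5) and (A.8), for $i\le1$ and $j\le2$,
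$$
\mathbb S_n[(Y_t^*)^jf^{(i)}(u_t+h^\top w_t)\pi(w_t)]\approx\int\mu_jf^{(i)}du\int\pi\,d\nu_n. \tag{B.1}
$$
This is uniform over $|f|_\star\le1$, $\|h\|\le n^{-\epsilon_1}$, and polynomials $\pi$ of degree at most two with bounded coefficients. By Lemma A.8, we may take $h=\tilde h$.

*Step 1: deterministic counterparts.* Let $g_{nK}=\sum_{j<K}c_{nj}\mathscr H_j$ with $c_{nj}=\int g_n\mathscr H_j$. Define
$$
r_n=g_n-g_{nK},\qquad\Delta_n=\int\varpi r_n^2,\qquad\kappa_n=K^{-1}+\Delta_n^{1/10},\qquad b_{nj}=-\int g_n\dot p_j.
$$
Define $\psi_n,J_{1n},J_{2n}$ as in Step 3 of Section 2.1, using $\kappa_n$ and $b_{nj}$. Both $g_n$ and $g_{nK}$ tend to $g$ in $L^2$, so $\kappa_n\to0$.

By (B.1) and Lemma A.6, $\hat N/\sqrt n\approx L_n$, and $\hat c_j\approx c_{nj}$ and $\hat b_j\approx b_{nj}$ uniformly in $j<K$. Thus $|\hat g-g_{nK}|_\star\approx0$, which proves $\|\hat g-g\|_2\to_P0$. Expanding the square in $\hat\Delta$ and applying (B.1) with $j=0,1,2$ gives $\hat\Delta\approx\Delta_n$. Therefore
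$$
\hat\kappa\approx\kappa_n,\qquad|\hat\psi-\psi_n|_\star\approx0,\qquad\hat J_i\approx J_{in}. \tag{B.2}
$$

We have $J_{1n}=-\int g_n\dot\psi_n$, $J_{2n}=\|\psi_n\|_2^2$ and $J_{2n}\le J_{1n}\le C(KJ_{2n})^{1/2}$. Fatou's lemma and Lemma A.6 give $\liminf J_{2n}\ge J(g)$. If $g\in H^1$, then $g_n=g$ almost everywhere for large $n$. In that case $J_{1n}\le J(g)$ and $\psi_n\to\dot g$ in $L^2$. In either case,
$$
\lambda_n:=J_{2n}^{1/2}/J_{1n}\to J(g)^{-1/2},\qquad\lambda_n\ge cK^{-1/2}. \tag{B.3}
$$

*Step 2: centring and Jacobian.* Put $\hat w=\bar x/\sqrt n$ and $\hat M_n=n^{-3/2}\hat M$. Since $\mathbb S_n[\phi(u_t)(w_t-\bar w)]=0$,
$$
\hat w-\bar w=\frac{\sqrt n}{\hat N}\,\mathbb S_n[\{\phi(u_t+\tilde h^\top w_t)-\phi(u_t)\}(w_t-\bar w)]=O_P(n^{-1/4-\epsilon_1}). \tag{B.4}
$$
Here we used (A.5) and (A.8). The main term in (A.8) vanishes because the expression in braces integrates to zero in $u$.

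Next, $M_n\theta_0=n^{-1/2}\mathbb S_n[\phi(u_t)u_t(w_t-\bar w)]=O_P(n^{-1/2})$. So (B.1) gives $\hat M_n\approx\tilde PM_n\tilde P\approx M_n$. Since $\hat M_n\tilde\theta=0$, Lemma A.3 shows that $\hat M_n$ has rank $d-1$ with probability tending to one. On that event $\hat M_n^+\hat M_n=\tilde P$. Also $\hat M_n^+\to_DM^+$, jointly with the other limits.

Define
$$
\Psi_n(h)=n^{-1}\Psi(\theta_0+h/\sqrt n)=\mathbb S_n\big[\{Y_t^*\hat\psi(u_t+h^\top w_t)-(\hat\psi\hat g)(u_t+h^\top w_t)\}(w_t-\hat w)\big].
$$
Differentiate in $h$ and apply (B.1), (B.2) and (B.4). The derivative of $\hat\psi\hat g$ integrates to zero. Hence, uniformly in $\|h\|\le n^{-\epsilon_1}$,
$$
\frac{\partial\Psi_n(h)}{\partial h^\top}\approx\Big(\int g_n\dot\psi_n\Big)M_n\approx-\hat J_1\hat M_n. \tag{B.5}
$$

*Step 3: the score.* In $n^{1/4}\Psi_n(0)$, first replace $\hat w$ by $\bar w$, using (B.4). Then replace $\hat\psi$ and $\hat\psi\hat g$ by $\psi_n$ and $\psi_ng_{nK}$. This is justified by (B.2) and (A.8) with $j=0,1$, whose main terms vanish because $\int(w-\bar w)\,d\nu_n=0$. By (A.7),
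$$
n^{1/4}\Psi_n(0)\approx n^{1/4}\mathbb S_n[\psi_n(u_t)\{e_t+r_n(u_t)+z_t+\zeta_t\}(w_t-\bar w)].
$$
The $\zeta_t$ term is $O_P(K^Cn^{-1/12})$ by Lemma A.7. Since $\int\psi_n=0$, (A.8) shows that the $z_t$ term is $O_P(K^C\|\eta_n\|)=o_P(1)$.

For the $r_n$ term, use Lemma A.4(1) with
$$f_n=(1+u^2)^3\psi_nr_n,\qquad F=(1+u^2)^{-3}(w-\bar w).$$
Its main term is again zero. The function $\psi_n$ is a combination of Hermite functions of order less than $\kappa_n^{-1}+1$, and $\Delta_n^{1/2}\le\kappa_n^5$. So Lemma A.6 gives
$$
\|f_n/(1+u^2)\|_2\le\|(1+u^2)^4\psi_n\|_\infty\,\Delta_n^{1/2}\le C\kappa_n^{1/2}J_{2n}^{1/2}=:c_n.
$$
The condition on $t<m_0$ holds because $f_n(u_t)=O_P(K^C)$ for these $t$ and $c_n\ge cK^{-1/2}$. The $r_n$ term is therefore $O_P(c_n)=o_P(J_{2n}^{1/2})$.

Lemma A.5, applied to $\psi_n/\|\psi_n\|_2$, now yields
$$
\begin{gathered}
n^{1/4}\Psi_n(0)=J_{2n}^{1/2}\{S_n+o_P(1)\},\\
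S_n:=n^{1/4}J_{2n}^{-1/2}\,\mathbb S_n[\psi_n(u_t)(w_t-\bar w)e_t]\to_D\sigma M^{1/2}W.
\end{gathered} \tag{B.6}
$$

*Step 4: the iteration.* Put $h_i=\sqrt n(\theta^{(i)}-\theta_0)$. Then (2.2) reads $h_{i+1}=h_i+(\hat J_1\hat M_n)^+\Psi_n(h_i)$. The increments are orthogonal to $\tilde\theta$. Hence $(I_d-\tilde P)h_i=(I_d-\tilde P)\tilde h$, a vector of norm $\|\tilde h\|^2/(2\sqrt n)$. Let
$$
h^*=(I_d-\tilde P)\tilde h+(\hat J_1\hat M_n)^+\Psi_n(0)=n^{-1/4}\lambda_n\{\hat M_n^+S_n+o_P(1)\}.
$$
By (B.5), there is $\epsilon_2>0$ such that the following hold with probability tending to one: $\|h_0\|\le n^{-\epsilon_1}$, $\|h^*\|\le n^{-\epsilon_1}/2$, and
$$
\|h_{i+1}-h^*\|\le n^{-\epsilon_2}\|h_i\|\quad\text{whenever }\|h_i\|\le n^{-\epsilon_1}.
$$
By induction, for large $n$ all iterates stay in this ball and $\|h_i\|\le2\|h^*\|+n^{-i\epsilon_2}$. Thus
$$\|h_K-h^*\|\le2n^{-\epsilon_2}\|h^*\|+n^{-K\epsilon_2}=o_P(n^{-1/4}\lambda_n).$$

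Normalisation gives $\hat\theta_n-\theta_0=(I_d-\theta_0\theta_0^\top)h_K/\sqrt n+O_P(n^{-3/2})$. Since $\theta_0^\top\hat M_n^+=o_P(1)$,
$$
n^{3/4}(\hat\theta_n-\theta_0)=\lambda_n\{\hat M_n^+S_n+o_P(1)\}. \tag{B.7}
$$
Now (3.1) follows from (B.3) and (B.6). The statistic in (3.2) equals $\sigma^{-2}S_n^\top\hat M_n^+S_n+o_P(1)$. It converges to $W^\top(I_d-\theta_0\theta_0^\top)W\sim\chi^2_{d-1}$.

*Step 5: the linear coefficient.* Suppose $g\in L^1$. Whenever the matrix is invertible,
$$
n(\hat\beta_n-\beta_0)=\Big(n^{-1}\sum_t\omega_tw_tw_t^\top\Big)^{-1}\mathbb S_n[\omega_tw_t\{e_t+g(u_t)\}].
$$
We have $|e^{-u^2/K^2}|_\star\le CK^6$. By (A.5) and Lemma A.4, replacing $\omega_t$ by one in the matrix and in the $e_t$ term causes errors of order $O_P(K^6n^{-1/4})$. With probability tending to one, $\omega_t\le\min\{1,(|u_t|+1)^2/K^2\}$ for all $t$. Lemma A.1 and dominated convergence then give $\mathbb S_n[\omega_t|g(u_t)|]=o_P(1)$. So (3.3) follows from (A.9). The convergence is joint with (3.1), because the limits in (A.9) are measurable functions of $(U,V)$. ∎

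**Proof of Theorem 4.1.** We use the classical Bayesian route to asymptotic lower bounds; see Jeganathan (1982) and van der Vaart (1998), Chapter 8. In Steps 1, 2 and 4 we translate $g$ so that $a_0=0$.

*Step 1: linearisation.* Suppose $n^{3/4}(\theta_n-\theta_0)\to\tau\in\theta_0^\perp$ and $n^{1/4}a_n\to\alpha$. Put $\delta_t=g(\theta_n^\top x_t-a_n)-g(u_t)$. We claim that
$$
\sum_t\{\delta_t-n^{-1/4}\dot g(u_t)(\tau^\top w_t-\alpha)\}^2\to_P0. \tag{B.8}
$$
For smooth compactly supported $g$, this follows from Taylor's theorem and Lemma A.1. In general, write $g=g^0+f$ with $g^0$ of that kind and $\|\dot f\|_2$ small. The terms $t<m_0$ tend to zero by continuity. The remaining contribution of $f$ is at most an $O_P(1)$ factor, not depending on $f$, times
$$
n^{-1/2}\sum_{t\ge m_0}\Big\{\dot f^2(u_t)+\int_0^1\dot f^2\big((1-s)u_t+s(\theta_n^\top x_t-a_n)\big)\,ds\Big\}.
$$
By Lemma A.1, this has expectation at most $C\|\dot f\|_2^2$, which proves (B.8).

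Similarly, smooth approximation and Lemmas A.1 and A.4 give, for $f\in L^1$ and $\pi$ of degree at most two,
$$
\mathbb S_n[f(u_t)\pi(w_t)]=\int f\,du\int\pi\,d\nu_n+o_P(1). \tag{B.9}
$$

*Step 2: the local bound.* Parametrise $\Theta$ by a diffeomorphism $z\mapsto\theta(z)$ from $\mathbb R^{d-1}$, and let $Q$ be its derivative at the point corresponding to $\theta_0$. Write $\vartheta=(z,a)$ and $D_n=\operatorname{diag}(n^{3/4}I_{d-1},n^{1/4})$.

Fix $\eta=(\eta_1,\eta_2)\in\mathbb R^{d-1}\times\mathbb R$. The errors are Gaussian and independent of the regressors. So (B.8) shows that the law of the data at $\vartheta_0+D_n^{-1}\eta$ is within $o(1)$ in total variation of its law in the model
$$
y_t=\beta_0^\top x_t+g(u_t)+n^{-1/4}\dot g(u_t)(w_t^\top Q\eta_1-\eta_2)+e_t.
$$
Given the regressors, this is a Gaussian linear model in $\eta$. By (B.9), its information matrix satisfies
$$
\mathcal I_n\to_D\mathcal I=\sigma^{-2}J(g)\int(w^\top Q,-1)^\top(w^\top Q,-1)\,d\nu.
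$$

Give $\eta$ the prior $\pi_k=N(0,kI_d)$. The posterior is normal with covariance $(\mathcal I_n+k^{-1}I_d)^{-1}$. By Anderson's lemma, the posterior mean minimises the posterior loss for $Q\eta_1$. Also $n^{3/4}\{\theta(z_0+n^{-3/4}\eta_1)-\theta_0\}\to Q\eta_1$. Uniform continuity of $\ell$ and dominated convergence give
$$
R^{(k)}(\vartheta_0):=\liminf_n\int R_n(\vartheta_0+D_n^{-1}\eta)\,\pi_k(d\eta)\ge E\ell\{(Q,0)(\mathcal I+k^{-1}I_d)^{-1/2}W\}.
$$
Block inversion gives
$$(Q,0)\mathcal I^{-1}(Q,0)^\top=\sigma^2J(g)^{-1}Q(Q^\top MQ)^{-1}Q^\top=\sigma^2J(g)^{-1}M^+.$$
Hence $\liminf_kR^{(k)}(\vartheta_0)\ge R^*(\theta_0)$. Since $\ell$ is bounded and each $\pi_k$ is tight, (4.2) follows.

*Step 3: the almost everywhere bound.* Let $B\subset\mathbb R^d$ be a bounded box. Translating $B$ by $D_n^{-1}\eta$ changes $\int_BR_n$ by $o(1)$. Fubini's theorem and Fatou's lemma give
$$
\int_B\limsup_nR_n\ge\limsup_n\int_BR_n=\limsup_n\int_B\int R_n(\vartheta+D_n^{-1}\eta)\,\pi_k(d\eta)\,d\vartheta\ge\int_BR^{(k)}.
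$$
Thus $\limsup_nR_n\ge R^{(k)}$ almost everywhere for every integer $k$, which proves (4.3).

*Step 4: attainment.* Equality in (4.3) for $\hat\theta_n$ follows from (3.1). For (4.2), take $(\theta_n,a_n)$ as in Step 1. Since $\sum\delta_t^2=O_P(1)$, the corresponding laws are contiguous to those at $(\theta_0,0)$. So (B.7) and $\hat M_n^+M_n\tau\to_P\tau$ remain valid, with $e_t$ replaced by $e_t+\delta_t$ in $S_n$.

By (B.8), (B.9) and $\|\psi_n-\dot g\|_2\to0$, this replacement adds $J(g)^{1/2}M_n\tau+o_P(1)$ to $S_n$. It therefore adds $\tau+o_P(1)$ to the right side of (B.7). Hence $n^{3/4}(\hat\theta_n-\theta_n)\to_D\xi$ along every such sequence. By compactness of the set of local parameters, the supremum in (4.2) converges to $R^*(\theta_0)$ for each $c$. ∎

**Proof of Corollary 4.1.** Given $\theta_0^\top V$, the vector $Q_2^\top\bar V$ is nondegenerate Gaussian, so it is almost surely nonzero. By (4.4), applied to the link $\phi(\cdot-a)$, the matrix $J(g)^{-1}M^+-Q_2\rho_{22}Q_2^\top$ is almost surely positive semidefinite and nonzero.

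Take $\ell(x)=1-e^{-\|x\|^2/2}$. Its expectation under $\mathbf{MN}(0,\Sigma)$ is $1-E\det(I_d+\Sigma)^{-1/2}$. Wherever the stated convergence holds, we therefore have $\lim_nR_n(\theta,a)<R^*(\theta)$. By (4.3), such points form a null set. ∎
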